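\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\pred}{\hat p}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lev}{lev}

\title{Binary Search with Distributional Predictions:\\ Competing with the Optimal Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In binary search with distributional predictions, the target is drawn from an unknown distribution $p$, and the algorithm sees only a prediction $\pred$ at some unknown earth mover's distance $\eta$ from $p$. Dinitz et al.\ showed that $O(H(p)+\log\eta)$ comparisons suffice in expectation, and Dong sharpened this to $H(p)+\log\eta+O(\log\log\eta)$. However, the entropy $H(p)$ can exceed the cost $\OPT(p)$ of the best search tree by an unbounded amount, and neither algorithm is optimal even when the prediction is exact.

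We replace the entropy by $\OPT(p)$ itself. For any $\eps\in(0,1]$ we build, from $\pred$ alone, a tree of expected cost at most
\[
\OPT(p)+\eps+O\big(\eta\log(4h/\eps)\big),\qquad\text{where } h=\OPT(\pred).
\]
When $\eta$ is large, the same tree costs at most $\OPT(p)+\log\eta$ plus lower-order terms. A matching lower bound shows that for $\eta\le1$ the minimax regret against the optimal tree is $\Theta(\eta\log(h/\eta))$. We also show that every algorithm with a guarantee of the form $H(p)+f(\eta)$ wastes $\Omega(\log h)$ comparisons on some exact prediction, and that the $\log\log\eta$ term cannot be avoided.
\end{abstract}

\section{Introduction}

An algorithm with predictions receives, together with its input, a forecast that may or may not be accurate~\cite{LV,MV}. One asks that it be nearly optimal when the forecast is right, a property called \emph{consistency}, and that its performance decline gradually as the error grows.

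The standard first example is search in a sorted array of $n$ keys. If a single location is predicted, doubling search finds the target in time logarithmic in the error~\cite{BY,MV}. Dinitz, Im, Lavastida, Moseley, Niaparast and Vassilvitskii~\cite{DILMNV} let the prediction be a distribution $\pred$. Their main theorem bounds the expected number of comparisons by $4H(p)+8\max(\log\eta+2,1)+8$, where $p$ is the true distribution and $\eta$ is its earth mover's distance (EMD) from $\pred$. The best bound known is due to Dong~\cite{Dong}:
\begin{equation}\label{eq:dong}
H(p)+g(\eta)+1,\qquad\text{where } g(t)=\log(t+2)+2\log\log(t+2)+1 .
\end{equation}
Dong also gives instances that require $H(p)+\log\eta$ comparisons.

Both results use entropy as a stand-in for the real benchmark, the cost $\OPT(p)$ of the best search tree for $p$. That cost can be as large as $H(p)+1$ or as small as $H(p)-\log H(p)+O(1)$~\cite{Bayer,Allen}, and the tree attaining it can be computed in quadratic time~\cite{Knuth}. A user with a good prediction therefore has two options. The optimal tree for $\pred$ can be ruined by an arbitrarily small error. The known robust trees waste comparisons even when there is no error at all. Is there a robust tree that gives up almost nothing against the optimum? If so, how fast must its loss grow with the error?

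\subsection{Our Results and Contributions}

The \emph{regret} of an algorithm on $p$ is its expected cost minus $\OPT(p)$. Throughout, $\eps\in(0,1]$ is a parameter, $h=\OPT(\pred)\le\log n+1$, and $\Lambda=\log(4h/\eps)$.

\paragraph{Main algorithm.}
In Section~\ref{sec:alg} we construct, from $\pred$ and $\eps$, one tree whose expected cost on every $p$ is at most
\begin{equation}\label{eq:headline}
\OPT(p)+\eps+\min\Big\{O(\eta\Lambda),\ \ g(\eta)+O\big(\Lambda\log(\Lambda/\eps)\big)\Big\}.
\end{equation}
So the tree is within $\eps$ comparisons of optimal when the prediction is exact, and it keeps the optimal coefficient $1$ on $\log\eta$ when the prediction is poor. The full statement, Theorem~\ref{thm:main}, charges only the mass that is actually misplaced. If a $\delta$ fraction of the mass is off by an average distance $D$, so that $\eta=\delta D$, the regret is $\eps+O(\delta(\Lambda+\log D))$.

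\paragraph{Distributionally robust optimal search trees.}
In Section~\ref{sec:lower} we show that this last bound is tight up to a constant factor, jointly in $h$, $\delta$, $D$ and $\eps\le\delta$. In particular, the minimax regret over an EMD ball of radius $\eta\le1$ is $\Theta(\eta\log(h/\eta))$. The dependence on $h$ is real: no algorithm has regret bounded by a function of $\eta$ alone.

\paragraph{Comparison with entropy bounds.}
Whatever the value of $\eta$, Theorem~\ref{thm:main} gives a smaller bound than~\eqref{eq:dong} once $\delta\Lambda\log(\Lambda/\eps)$ is below a small constant, and the saving can be $\log h-O(1)$. A better analysis of Dong's algorithm could not achieve our guarantee. Theorem~\ref{thm:tradeoff} shows that \emph{every} algorithm with a bound of the form $H(p)+f(\eta)$ has regret $\Omega(\log h)$ on some exact prediction, where ours has regret at most $\eps$.

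In the other direction, for constant $\eps$ our bound can exceed~\eqref{eq:dong} by an additive $O(\log h\log\log h)$. The same theorem shows that this is unavoidable for a consistent algorithm, up to the factor $\log\log h$.

\paragraph{The second-order term.}
Dong observes that his method cannot reach $H(p)+\log\eta+\log\log\eta+O(1)$. Theorem~\ref{thm:kraft} shows that no algorithm can, even on instances with a prescribed, arbitrarily large entropy.

\paragraph{Two-way comparisons.}
The dependence on $h$ comes from the fact that a comparison can report equality. When comparisons have only two outcomes, we obtain regret $\eps+\delta g(D)+O(\delta\log(2/\eps))$ (Section~\ref{sec:two}). For constant $\eps$ this is never worse than the entropy bound by more than a constant.

\subsection{Other Related Work}

The closest work is~\cite{DILMNV,Dong}, and we use an idea from each. Protecting keys near the ends of the search range comes from~\cite{DILMNV}. Convolving $\pred$ with the kernel $2^{-g}$, and analyzing the result through a coupling and Jensen's inequality, comes from~\cite{Dong}. Dinitz and Dong~\cite{DD} extend the entropy bound to search in trees. Megow, Stein and Verschae~\cite{MSV} compete with the optimal search strategy multiplicatively, given partial information about $p$. Additive loss against the optimal policy, as a function of EMD, is studied for ski rental by Cui and Dinitz~\cite{CD}.

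For a known distribution, Mehlhorn~\cite{Mehlhorn} and Bayer~\cite{Bayer} analyzed weight-balanced trees. Allen~\cite{Allen} showed that common near-optimal trees are not within an additive constant of the optimum. The geometric decay of subtree weights in optimal trees is classical; see~\cite{HLM}. Another line of work rebuilds a given tree or code to limit its height at little cost~\cite{EK,BD,ML}. We need a different depth limit for each key, at a total cost of only $\eps$.

The proof of Lemma~\ref{lem:U2} borrows the stopping-time iteration of John and Nirenberg~\cite{JN}. Theorem~\ref{thm:kraft} extends the Kraft-type lower bound for unbounded search~\cite{BY} to positive entropy, using shifted blocks as in~\cite{Dong}.

\section{Preliminaries}

We identify the keys with $[n]$, and logarithms are to base $2$. As in~\cite{DILMNV,Dong}, a comparison reports whether the target is smaller than, equal to, or larger than the queried key, and the search ends at equality. A deterministic algorithm is thus a binary search tree $T$, and a randomized algorithm is a distribution over such trees.

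Let $d(x)$ be the depth of key $x$, with the root at depth $1$, and let $I_v$ be the interval of keys in the subtree of $v$. We write $\cost(T,p)=\sum_xp_xd(x)$ and $\OPT(p)=\min_T\cost(T,p)$. For a weight vector $q$ and a set $I$, let $q(I)=\sum_{x\in I}q_x$.

\paragraph{Prediction error.}
The EMD $\eta$ is the minimum of $\E|X-Y|$ over couplings of $X\sim p$ and $Y\sim\pred$. On the line it equals $\sum_i|\sum_{x\le i}(p_x-\pred_x)|$. Let $\delta$ be the total variation distance between $p$ and $\pred$. If $\delta>0$, write
\[
p-\pred=\delta(a-b),
\]
where $a$ and $b$ are distributions with disjoint supports. Then $\delta a\le p$ and $\delta b\le\pred$, and the EMD between $a$ and $b$ is $D=\eta/\delta\ge1$. If $\delta=0$, set $D=1$.

The function $g$ in~\eqref{eq:dong} is positive and concave, and $\sum_{z\in\mathbb Z}2^{-g(|z|)}\le1$ \cite[Lemma~4]{Dong}. Our proofs use no other property of $g$.

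\paragraph{Entropy and depth.}
\emph{Bisection} with positive weights $w$ of total $W$ always queries a weighted median of the remaining keys. Each miss halves the remaining weight, so key $x$ costs at most $1+\log(W/w_x)$. Consequently $\OPT(p)\le H(p)+1$.

Gibbs' inequality says that $H(p)\le\sum_xp_x\log(S/s_x)$ for positive weights $s$ of total at most $S$. The subtree of $v$ has at most $2^{t-d(v)}$ keys at depth $t$, so
\begin{equation}\label{eq:levels}
\sum_{y\in I_v}\frac{2^{-d(y)}}{d(y)^2}\le\frac{\pi^2}{12}\,2^{1-d(v)}\le 2^{1-d(v)}.
\end{equation}
Take $v$ to be the root and apply the inequalities of Gibbs and Jensen. For every tree and every distribution, we get
\begin{equation}\label{eq:entropy}
H(p)\le\cost(T,p)+2\log\cost(T,p).
\end{equation}

\subsection{Optimal Trees and Median Trees}

Neither obvious candidate has small regret. First consider the optimal tree for $\pred$. Give the keys $1,n,n-1,\dots,2$ probabilities proportional to $1,\frac14,\frac1{16},\dots$. Querying them in this order costs at most $4/3$, while any other root costs at least $7/4$. The same holds recursively, so the optimal tree has key $2$ at depth $n$. Moving mass $\eta\le1/2$ from key $1$ to key $2$ now raises the cost to at least $\eta n$, although $\OPT(p)=O(1)$.

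Next let $p=\pred=(0.49,0.02,0.49)$. The algorithms of~\cite{DILMNV,Dong} both start at the middle key and pay at least $1.98$, while $\OPT(p)=1.53$.

\section{Algorithm}\label{sec:alg}

We follow the optimal tree for as long as it is safe to do so, and only then switch to bisection. Let $T^*$ be an optimal tree for $\pred$. Until Section~\ref{sec:lower}, $d(\cdot)$ and $I_v$ refer to $T^*$. Define
\[
q_x=\sum_y\pred_y\,2^{-g(|x-y|)},
\]
so that $q$ is positive and has total at most $1$. Set
\[
\sigma=\frac{\eps}{256\Lambda},\quad L=2\log\frac{5h}{\sigma},\quad B=4+4\log\frac h\sigma,\quad \tau=\Big\lceil\log\frac1\sigma\Big\rceil,\quad K=1+\tau(B+2).
\]
Since $\Lambda\ge2$, we have $\log(h/\sigma)=\Lambda+6+\log\Lambda\le5\Lambda$. Hence $L=O(\Lambda)$ and $K=O(\Lambda\log(\Lambda/\eps))$.

A node $v$ of $T^*$ is \emph{unsafe} if at least one of the following holds.
\begin{itemize}
\item[(U1)] $d(v)>d(u)+L+4\log\dist(u,I_v)$ for some proper ancestor $u$, where $\dist(u,I_v)=\min_{x\in I_v}|u-x|$.
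\item[(U2)] $d(v)>K+\log(1/q(I_v))$.
\end{itemize}
The root is safe. An \emph{exit} is an unsafe node whose proper ancestors are all safe. The search has two phases.

\begin{itemize}
\item \textbf{Following the Optimal Tree.} Search in $T^*$ until the target is found or the next node to be queried is an exit.
\item \textbf{Bisection after an Exit.} On reaching an exit $v$ with $I_v=[\ell,r]$, run bisection on $I_v$ with the weights
\[
w_x=\frac{q_x}{q(I_v)}+\frac1{(x-\ell+1)^2}+\frac1{(r-x+1)^2}+\sum_{y\in I_v}\frac{2^{d(v)-1-d(y)}}{d(y)^2\max(1,|x-y|)^2}.
\]
\end{itemize}
This defines a binary search tree $T$. With Knuth's algorithm~\cite{Knuth} for $T^*$, it can be built in $O(n^2)$ arithmetic operations.

\subsection{Analysis}

\begin{theorem}\label{thm:main}
For every distribution $p$, the tree $T$ satisfies both
\begin{align}
\cost(T,p)&\le\OPT(p)+\eps+O\big(\delta(\Lambda+\log D)\big),\label{eq:main1}\\
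\cost(T,p)&\le\OPT(p)+\eps+\delta\,g(D)+O\big(\delta\Lambda\log(\Lambda/\eps)\big),\label{eq:main2}
\end{align}
where the implied constants are absolute. In particular, its cost is at most~\eqref{eq:headline}.
\end{theorem}

We first explain the plan. Test (U1) stops a key from being much deeper than the keys near it, which handles small errors. Test (U2) stops a key from being much deeper than it would be under bisection on $q$, which handles large errors. The main work is to show that an \emph{optimal} tree rarely triggers either test under its own distribution, so that the protection is almost free.

This compares $T$ with $\OPT(\pred)$. To compare it with $\OPT(p)$, we apply the construction a second time, in the analysis only, with $p$ in the role of $\pred$. For this reason, note that the next three lemmas use only two facts about $h$ and $q$: that $h\ge\OPT(\pred)$, and that $q$ is positive with total at most $1$.

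Write $W_v=\pred(I_v)$. The intervals of the exits are disjoint; let $A$ be their union.

\begin{lemma}\label{lem:U1}
The exits satisfying (U1) have total weight $\sum_vW_v\le\sigma$.
\end{lemma}

\begin{proof}
Let $u'$ be a child of $u$, and let $u''$ be a child of $u'$. If both are left children or both are right children, rotate $u'$ above $u$. Otherwise bring $u''$ above both by a double rotation. In either case every key of $I_{u''}$ rises, no key of $I_{u'}$ sinks, and the keys of $I_u\setminus I_{u'}$ sink by one level. Optimality gives $W_{u''}\le W_u-W_{u'}$, and so $W_{u''}\le W_u/2$. Therefore a node $j$ levels below $u$ has weight at most $2^{(1-j)/2}W_u$.

Charge each exit $v$ satisfying (U1) to a pair $(u,t)$, where $u$ is a witnessing ancestor and $t=\dist(u,I_v)$. Then $W_v\le\sqrt2\,2^{-L/2}t^{-2}W_u$. Each pair is charged at most twice, because $I_v$ contains $u-t$ or $u+t$. Since $\sum_uW_u=\OPT(\pred)\le h$, the total is at most $2\sqrt2\,(\pi^2/6)\,2^{-L/2}h<\sigma$.
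\end{proof}

\begin{lemma}\label{lem:U2}
The exits satisfying (U2) have total weight at most $3\sigma$.
\end{lemma}

\begin{proof}
We ignore nodes of weight zero. Let $h_u$ be the cost of the subtree of $u$, viewed as a tree on its own, under $\pred$ conditioned on $I_u$. This subtree is optimal for the conditional distribution.

Put $M_v=2^{d(v)-1}W_v$. This quantity is $1$ at the root and at most doubles from a node to its child. Let $S(u)$ be the set of topmost descendants $v$ of $u$ with $M_v>2^BM_u$. We claim that
\begin{equation}\label{eq:half}
h_u\le h/\sigma\quad\Longrightarrow\quad\sum_{v\in S(u)}W_v\le W_u/2 .
\end{equation}
To prove this, pass to the subtree of $u$ and the conditional distribution, whose entropy we call $H$. Thus we may assume $d(u)=W_u=M_u=1$. Let $\theta=\sum_{v\in S(u)}W_v$. Give key $y$ the weight $2^{-d(y)}/d(y)^2$, multiplied by $2^B$ if $y\in I_v$ for some $v\in S(u)$. Each such $v$ has $2^B2^{1-d(v)}<W_v$, so by~\eqref{eq:levels} these weights total at most $1+\theta\le2$. The inequalities of Gibbs and Jensen give
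\[
H\le1+h_u+2\log h_u-B\theta .
\]
Optimality gives $h_u\le H+1$. Hence $B\theta\le2+2\log h_u\le B/2$, which proves~\eqref{eq:half}.

Let $G_0$ consist of the root, and let $G_{i+1}$ be the union of the sets $S(u)$ over those $u\in G_i$ with $h_u\le h/\sigma$. By induction, $G_i$ has total weight at most $2^{-i}$, and $M_u\le2^{i(B+1)}$ for every $u\in G_i$.

Consider the search path in $T^*$ of a key drawn from $\pred$. Each of the following events has probability at most $\sigma$.
\begin{enumerate}
\item The path meets $G_\tau$.
\item The path contains a node with $h_v>h/\sigma$. Indeed, the topmost such nodes have disjoint subtrees, so they satisfy $\sum W_vh_v\le h$.
\item The path contains a node with $W_v<\sigma q(I_v)$. Indeed, the topmost such nodes satisfy $\sum q(I_v)\le1$.
\end{enumerate}
Suppose none of these occurs, and let $v$ be on the path. Let $u$ be the lowest node of $G_0\cup\dots\cup G_{\tau-1}$ at or above $v$. The path from $u$ to $v$ avoids $S(u)$, so $M_v\le2^BM_u\le2^{\tau(B+1)}$. Therefore $2^{d(v)}q(I_v)\le2M_v/\sigma\le2^K$, and $v$ does not satisfy (U2).
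\end{proof}

Let $C(x)$ be the depth of $x$ in $T$. Define $\xi(y)=4+2\log d(y)$ for $y\in A$, and $\xi(y)=0$ otherwise.

\begin{lemma}\label{lem:point}
We have $\sum_y\pred_y\xi(y)\le\eps/6$. Moreover, for all keys $x$ and $y$:
\begin{enumerate}
\item[(a)] $C(y)\le d(y)+\xi(y)$;
\item[(b)] $C(x)\le d(y)+\xi(y)+L+4+6\log|x-y|$, provided $x\ne y$;
\item[(c)] $C(x)\le\log(1/q_x)+K+4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z=\pred(A)$. The previous two lemmas give $z\le4\sigma$. If $z>0$, Jensen's inequality gives $\sum_y\pred_y\xi(y)\le z(4+2\log(h/z))$. The right side is increasing for $z\in(0,1]$, so it is at most $8\sigma\log(h/\sigma)\le40\sigma\Lambda<\eps/6$.

Next, every safe node $v$ satisfies
\begin{equation}\label{eq:safe}
d(v)\le d(y)+L+4\log|x-y|\qquad\text{for all }x\in I_v\text{ and }y\ne x .
\end{equation}
This is clear if $y\in I_v$. Otherwise the lowest common ancestor $u$ of $v$ and $y$ is a proper ancestor of $v$. It has $d(u)\le d(y)$, and it lies weakly between $y$ and $I_v$, so $\dist(u,I_v)\le|x-y|$. Now~\eqref{eq:safe} follows because (U1) fails.

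If $x\notin A$, then $x$ is safe and $C(x)=d(x)$. So (a) holds for this key, (b) follows from~\eqref{eq:safe}, and (c) holds because (U2) fails.

Now let $x\in I_v$ for an exit $v$. By~\eqref{eq:levels}, the weights $w$ total at most $(1+\pi^2/3)(1+\pi^2/12)<8$. The first phase makes $d(v)-1$ comparisons, so
\[
C(x)\le d(v)+3+\log(1/w_x).
\]
For $y\in I_v$, the last term of $w_x$ gives $C(x)\le d(y)+\xi(y)+2\log\max(1,|x-y|)$. This proves (a), and it proves (b) for such $y$.

For $y\notin I_v$, one of the two endpoint terms gives $w_x\ge|x-y|^{-2}$. Applying~\eqref{eq:safe} to the parent of $v$ gives $d(v)\le d(y)+L+1+4\log|x-y|$, and (b) follows.

Finally, the parent of $v$ does not satisfy (U2), so $d(v)\le K+1+\log(1/q(I_v))$. Together with the first term of $w_x$, this gives (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:point}(a), $\cost(T,\pred)\le h+\eps/6\le2h$. This settles the case $\delta=0$, so assume $\delta>0$.

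If $\OPT(p)<h$, let $T'$ be the tree constructed with $p$ in place of $\pred$, with $q'_x=(b_x+1/n)/2$ in place of $q_x$, and with the same numerical parameters. Lemma~\ref{lem:point} applies to $T'$. In particular, $\cost(T',p)\le\OPT(p)+\eps/6\le2h$.

\emph{The first bound.} Couple $X\sim p$ and $Y\sim\pred$ by leaving the common mass in place and coupling $a$ with $b$ optimally. Then $\Pr[X\ne Y]=\delta$, and given $X\ne Y$ the mean of $|X-Y|$ is $D$. Parts (a) and (b) of the lemma, with Jensen's inequality, give
\[
\cost(T,p)\le h+\eps/6+\delta(L+4+6\log D).
\]
If $\OPT(p)\ge h$, this proves~\eqref{eq:main1}. Otherwise the same argument for $T'$ gives
\[
h\le\cost(T',\pred)\le\OPT(p)+\eps/6+\delta(L+4+6\log D),
\]
and we combine the two inequalities.

\emph{The second bound.} Now let $(X,Y)$ be an optimal coupling of $a$ and $b$. Since $\pred\ge\delta b$, and $b_y\ge\Pr[X=x,Y=y]$, we have the two estimates
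\[
q_X\ge\delta\,b_Y\,2^{-g(|X-Y|)}
\qquad\text{and}\qquad
q_X\ge\delta\,a_X\,\E\big[2^{-g(|X-Y|)}\,\big|\,X\big].
\]
Take logarithms and expectations, and use Jensen's inequality and the concavity of $g$. This gives
\begin{equation}\label{eq:cross}
\E\log(1/q_X)\le\min\{H(a),H(b)\}+g(D)+\log(1/\delta).
\end{equation}
By part (c), $\cost(T,a)$ exceeds this by at most $K+4$. Also $\cost(T,b)\le\cost(T,\pred)/\delta\le2h/\delta$, so~\eqref{eq:entropy} gives $\cost(T,b)\ge H(b)-2\log(2h/\delta)$. Cost is linear in the distribution and $p=\pred+\delta a-\delta b$. Hence
\begin{equation}\label{eq:forward}
\cost(T,p)\le h+\frac\eps6+\delta\Big(\min\{H(a)-H(b),0\}+g(D)+K+4+3\log\frac{2h}\delta\Big).
\end{equation}
If $\OPT(p)<h$, then likewise $\cost(T',b)\le H(b)+K+5$ and $\cost(T',a)\ge H(a)-2\log(2h/\delta)$. Therefore
\begin{equation}\label{eq:backward}
h\le\cost(T',\pred)\le\OPT(p)+\frac\eps6+\delta\Big(H(b)-H(a)+K+5+2\log\frac{2h}\delta\Big).
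\end{equation}
When $\OPT(p)\ge h$ we use~\eqref{eq:forward} alone. Otherwise we substitute~\eqref{eq:backward} into it, and the entropy terms sum to at most zero. In both cases
\[
\cost(T,p)\le\OPT(p)+\eps/3+\delta\big(g(D)+2K+9+5\log(2h/\delta)\big).
\]
Since $\log z\le z$, we have $\delta\log(1/\delta)\le\eps/10+\delta\log(10/\eps)$. This gives~\eqref{eq:main2}.

To deduce~\eqref{eq:headline}, note that $\Lambda+\log D\le\Lambda D$, and that $\delta g(\eta/\delta)\le g(\eta)$ by concavity.
\end{proof}

For fixed $\eps$, the overhead $O(\Lambda\log(\Lambda/\eps))$ is of lower order than $H(p)+\log\eta$. Indeed, for an optimal coupling of $X\sim p$ and $Y\sim\pred$, Gibbs' inequality gives $h-1\le H(Y)\le H(X)+H(Y-X)\le H(p)+g(\eta)$.

\subsection{Lower Bounds}\label{sec:lower}

All of our lower bounds hold for randomized algorithms. We begin with the one that matches~\eqref{eq:main1}.

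\begin{theorem}\label{thm:lower}
Let $h\ge1024$, $\eps>0$ and $\delta\in(0,1]$, and let $D\ge1$ be an integer. There is a prediction $\pred$ with $\OPT(\pred)\le h$ for which the following holds. Every algorithm with regret at most $\eps$ on $\pred$ has regret at least
\[
\frac\delta4\log\frac{hD\sqrt\delta}{32\,\eps}
\]
on some $p$ within total variation distance $\delta$ and EMD $\delta D$ of $\pred$. If $\eps\le\delta$, this is at least $\frac\delta8\log(hD/\eps)$.
\end{theorem}

We use the usual drawing of a search tree in the unit interval. The root is at $1/2$, its children are at $1/4$ and $3/4$, and so on. The position $z_x$ of key $x$ is an odd multiple of $2^{-d(x)}$, and it increases with $x$.

\begin{lemma}\label{lem:block}
Let $\nu$ be a measure on $[0,1]$ that gives mass $2^{-\lambda t}$ to each open dyadic interval of length $2^{-t}$. Consider $m+1\ge2$ consecutive keys with sorted depths $t_0\le\dots\le t_m$. Let $\mu$ be the measure of the interval spanned by their positions, with the position of the shallowest key removed. Then $\bar t=\frac1m\sum_{i=1}^mt_i$ satisfies $\lambda\bar t\ge\log(m/(e\mu))$.
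\end{lemma}

\begin{proof}
The $i+1$ shallowest keys lie at distinct multiples of $2^{-t_i}$. Between them lie at least $i$ open dyadic intervals of that length, so $\mu\ge i2^{-\lambda t_i}$. Take logarithms, average over $i$, and use $m!\ge(m/e)^m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that the claimed bound is positive. Put $\rho=(1-1/h)/2\ge0.49$ and $\lambda=\log(1/\rho)<1.01$.

\emph{The prediction.} Take a complete binary tree with $N$ levels, where $N$ is large and the root has level $1$. Replace its nodes, in left-to-right order, by blocks of $D+1$ consecutive keys. The first key in the block of node $y$ gets mass
\[
\pred_y=\frac{\rho^{\lev(y)-1}}{hZ},\qquad Z=1-(2\rho)^N,
\]
and the other keys get none. Any search tree has at most $2^t-1$ keys of depth at most $t$. So the complete tree is optimal for any node weights that are a nonincreasing function of the level. In particular, $\OPT(\pred)=\sum_y\pred_y\lev(y)\le h$.

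\emph{The true distribution.} Let $j\ge1$ be least with $\rho^j\le\delta$, so that $\rho^j\ge0.49\delta$. Choose uniformly one of the $2^j$ nodes at level $j+1$ and a shift in $\{1,\dots,D\}$. Obtain $p$ by moving the mass of every block in the subtree of that node to the right by that shift. The order of the masses is unchanged, so $\OPT(p)=\OPT(\pred)$.

Let $\mathcal Y$ be the set of nodes at levels greater than $j$, and let $\theta=\pred(\mathcal Y)$. The moved mass is $2^{-j}\theta\le\rho^j\le\delta$, so $p$ is as close to $\pred$ as required. As $N\to\infty$, we have $Z\to1$ and $\theta\to(2\rho)^j\ge\rho^{j/2}\ge0.7\sqrt\delta$. Fix $N$ so that
\[
2^{-j}\theta\ge\delta/3,\qquad\theta Z\ge\sqrt\delta/2,\qquad1-Z\le\eps/2 .
\]

\emph{Consistency leaves little room for the blocks.} Let $\nu$ put mass $\rho^{t-1}/h$ on each odd multiple of $2^{-t}$ in $(0,1)$, for all $t\ge1$. This is a probability measure, and it satisfies the hypothesis of Lemma~\ref{lem:block}. Fix a search tree, and let $R$ be its regret on $\pred$. Define $t_0(y)$, $\bar t(y)$ and $\mu_y$ for each block as in the lemma, and let $\beta=\sum_y\mu_y$. The blocks span disjoint intervals, so by Jensen's inequality
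\[
1-\beta\ge\sum_y\frac{\rho^{t_0(y)-1}}h=Z\sum_y\pred_y\,2^{-\lambda(t_0(y)-\lev(y))}\ge Z\,2^{-\lambda R}.
\]
Thus $\beta\le1-Z+\lambda R$. Over the randomness of the algorithm, $\E\beta\le2\eps$.

\emph{Little room forces large depth.} On average over $p$, a block $y\in\mathcal Y$ keeps a $1-2^{-j}\ge1/2$ fraction of its mass on its first key, and spreads the rest evenly over its other keys. It therefore contributes at least $\pred_y\big((1-2^{-j})t_0(y)+2^{-j}\bar t(y)\big)$ to the cost. So the average regret of the fixed tree is at least
\[
\sum_y\pred_y\big(1-2^{-j}\mathbf 1_{y\in\mathcal Y}\big)\big(t_0(y)-\lev(y)\big)+2^{-j}\sum_{y\in\mathcal Y}\pred_y\big(\bar t(y)-\lev(y)\big).
\]
The first sum is nonnegative, since its weights are a nonincreasing function of the level. For the second, use Lemma~\ref{lem:block}, the identity $\rho^{\lev(y)}=hZ\rho\,\pred_y$, and the log-sum inequality:
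\[
\lambda\sum_{y\in\mathcal Y}\pred_y\big(\bar t(y)-\lev(y)\big)\ge\sum_{y\in\mathcal Y}\pred_y\log\frac{DhZ\rho\,\pred_y}{e\mu_y}\ge\theta\log\frac{DhZ\rho\,\theta}{e\beta}.
\]
Now average over the algorithm's randomness, using the convexity of $\log(1/\beta)$. The average regret is at least
\[
\frac{2^{-j}\theta}{\lambda}\log\frac{0.49\,Dh\sqrt\delta}{4e\eps}\ge\frac\delta4\log\frac{hD\sqrt\delta}{32\,\eps},
\]
and some $p$ attains the average. The last claim follows from $h/32\ge\sqrt h$.
\end{proof}

\begin{corollary}
Let $h\ge1024$ and $\eta\in(0,1]$. In the worst case over predictions with $\OPT(\pred)\le h$, the least regret that can be guaranteed for all $p$ within EMD $\eta$ of $\pred$ is $\Theta(\eta\log(h/\eta))$.
\end{corollary}

\begin{proof}
For the upper bound, take $\eps=\eta$ in~\eqref{eq:headline}. For the lower bound, let $Q=h/\eta$, and apply Theorem~\ref{thm:lower} with $\delta=\eta$, $D=1$ and $\eps=\frac\eta{16}\log Q$. Either the regret on $\pred$ exceeds $\eps$, or the regret on some $p$ is at least $\frac\eta4\log(16\sqrt Q/\log Q)\ge\eps$.
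\end{proof}

The next two results concern the lower-order terms in~\eqref{eq:main2}. Their proofs are in Appendix~\ref{app}.

\begin{theorem}\label{thm:tradeoff}
There are pairs $p,\pred$ with $\eta=1$ and with $h=\OPT(\pred)$ arbitrarily large, such that every algorithm $T$ satisfies
\[
\big(\cost(T,p)-H(p)\big)+2\big(\cost(T,\pred)-\OPT(\pred)\big)=\Omega(\log h).
\]
\end{theorem}

So an algorithm that guarantees $H(p)+f(\eta)$, for any function $f$, has regret $\Omega(\log h)$ on an exact prediction. Conversely, an algorithm with bounded regret on exact predictions must sometimes exceed~\eqref{eq:dong} by $\Omega(\log h)$.

\begin{theorem}\label{thm:kraft}
Fix an integer $N\ge1$ and a nondecreasing function $f$. Suppose that, for all $n$, an algorithm costs at most $H(p)+f(\eta)$ on every instance with $H(p)=\log N$. Then $\sum_{t\ge1}2^{-f(t)}<\infty$. In particular, $f(\eta)=\log\eta+\log\log\eta+O(1)$ is impossible.
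\end{theorem}

\section{Two-Way Comparisons}\label{sec:two}

Suppose now that a query only asks whether the target is at most a given key. A strategy is a binary tree with the keys at its leaves. In this section the root has depth $0$, and $\OPT_2$ denotes the optimal cost.

Kraft's equality $\sum_{y\in I_v}2^{-d(y)}=2^{-d(v)}$ replaces~\eqref{eq:levels}, and it implies $\cost(T,p)\ge H(p)$. For positive weights $w$ of total $W$, the tree of Gilbert and Moore~\cite{GM} has key $x$ at depth at most $2+\log(W/w_x)$. Hence $\OPT_2(p)\le H(p)+2$.

\subsection{Algorithm for Two-Way Comparisons}

Set $\sigma=\eps/24$ and $B=6$, and define $q$, $\tau$ and $K$ by the same formulas as before. Now $K=O(\log(2/\eps))$. Let $T^*$ be an optimal two-way tree for $\pred$, and call a node or leaf unsafe if it satisfies (U2). Follow $T^*$ until an exit $v$ is reached. Then use the Gilbert--Moore tree on $I_v$ with the weights $w_x=q_x/q(I_v)+2^{d(v)-d(x)}$.

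\subsection{Analysis for Two-Way Comparisons}

\begin{theorem}
For every $p$, this tree $T$ satisfies
\[
\cost(T,p)\le\OPT_2(p)+\eps+\delta\,g(D)+O\big(\delta\log(2/\eps)\big).
\]
\end{theorem}

\begin{proof}
Repeat the proof of Lemma~\ref{lem:U2} with $M_v=2^{d(v)}W_v$, and with $2^{-d(y)}$ in place of $2^{-d(y)}/d(y)^2$. Gibbs' inequality now gives $H\le1+h_u-B\theta$, and optimality gives $h_u\le H+2$. So $\theta\le1/2$ at every node $u$. The restriction on $h_u$ and the second bad event can therefore be dropped, and $\pred(A)\le2\sigma$.

The weights at an exit $v$ total $2$, so $C(x)\le d(v)+3+\log(1/w_x)$ for $x\in I_v$. The second term of $w_x$ gives $C(x)\le d(x)+3$, and hence $\cost(T,\pred)\le\OPT_2(\pred)+\eps/4$. The first term gives Lemma~\ref{lem:point}(c) exactly as before.

Build $T'$ from $p$ and $q'_x=(b_x+1/n)/2$. Using~\eqref{eq:cross} and the entropy lower bound, we get
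\begin{align*}
\cost(T,p)&\le\OPT_2(\pred)+\eps/4+\delta\big(H(a)-H(b)+g(D)+\log(1/\delta)+K+4\big),\\
\OPT_2(\pred)\le\cost(T',\pred)&\le\OPT_2(p)+\eps/4+\delta\big(H(b)-H(a)+K+5\big).
\end{align*}
Combine these and use $\delta\log(1/\delta)\le\eps/2+\delta\log(2/\eps)$.
\end{proof}

\section{Conclusion}

An optimal binary search tree can be made robust to errors in its distribution for an arbitrarily small additive price. The resulting tree competes with the optimum for the true distribution, and its regret is tight up to a constant factor.

Two questions remain. For constant $\eps$, the overhead that consistency forces on the entropy bound lies between $\Omega(\log h)$ and $O(\log h\log\log h)$, and we do not know its exact order. It would also be interesting to compete with the exact optimum for search in trees~\cite{DD}.

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
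Let $k$ be a large even integer, and let $\gamma=\sqrt{\log k/(200k)}$. In a complete binary tree with $k$ levels, walk down from the root, going left with probability $1/2+\gamma$ at each step. Let $P_y$ be the probability of visiting node $y$. Replace the nodes, in left-to-right order, by pairs of adjacent keys $y<y'$. Put mass $P_y/k$ on $y$ in $\pred$, and the same mass on $y'$ in $p$. Then $\eta=1$.

The binary entropy of $1/2+\gamma$ is at least $1-4\gamma^2$. So the common entropy $H$ of $p$ and $\pred$ satisfies
\begin{equation}\label{eq:H}
H\ge\log k+\frac{k-1}2-\frac{\log k}{100}.
\end{equation}
The complete tree shows that $h\le(k+1)/2$, and~\eqref{eq:entropy} then gives $h=\Theta(k)$.

The inequality to be proved is linear in the algorithm, so we fix a deterministic tree $T$. Let $R$ be its regret on $\pred$, and let $d(\cdot)$ and $z$ be its depths and positions. Below, the words root, parent, child and level refer to the complete tree.

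Assign the interval $[0,1]$ to the root. Recursively, split the interval $J_y$ of node $y$ at $z_y$, and assign the two parts to its children. Let $\ell_y$ be the length of $J_y$, and let $r_y$ be the fraction of $J_y$ to the left of $z_y$. The lengths on each level sum to $1$. The chain rule for relative entropy and Pinsker's inequality give
\begin{equation}\label{eq:kappa}
\kappa:=\sum_{\lev(v)=k/2+1}P_v\log\frac{P_v}{\ell_v}\ \ge\ 2\sum_{\lev(y)\le k/2}P_y\Big(r_y-\frac12-\gamma\Big)^2 .
\end{equation}

\emph{Step 1: large $\kappa$ makes $p$ expensive.} Let $\mu_y=z_{y'}-z_y$. Then $\max(d(y),d(y'))\ge\log(1/\mu_y)$. The intervals $[z_y,z_{y'}]\subseteq J_y$ are disjoint. Apply the log-sum inequality to the top $k/2$ levels as one group, and to each subtree rooted at level $k/2+1$ as another:
\[
\sum_y\pred_y\log\frac{\pred_y}{\mu_y}\ge\frac12\log\frac12+\sum_{\lev(v)=k/2+1}\frac{P_v}2\log\frac{P_v}{2\ell_v}=\frac\kappa2-1 .
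\]
Hence $\sum_y\pred_y\max(d(y),d(y'))\ge H+\kappa/2-1$.

If every query to a key $u'$ is replaced by a query to $u$, then each $y$ is found within $\min(d(y),d(y'))$ comparisons. So $\sum_y\pred_y\min(d(y),d(y'))\ge\OPT(\pred)$. The two sums add up to $\cost(T,p)+\cost(T,\pred)$, and therefore
\begin{equation}\label{eq:step1}
\cost(T,p)\ge H+\kappa/2-1-R .
\end{equation}

\emph{Step 2: small $R$ allows few deep nodes.} Call $y$ \emph{deep} if $2^{-d(y)}\le3\gamma\ell_y$, and let $\theta$ be the $\pred$-mass of the deep nodes. Give a deep node the weight $\ell_y/k$, and any other node the weight $2^{-(1+1/k)d(y)}/k$. The weights of the first kind total at most $1$. Those of the second kind total at most $\frac1{2k}\sum_{t\ge1}2^{-t/k}<1$. Gibbs' inequality gives
\[
H\le1+\log k+(1+1/k)\cost(T,\pred)-\theta\log\frac1{3\gamma}.
\]
Using~\eqref{eq:H} and $\cost(T,\pred)\le(k+1)/2+R$, we get $\theta\log\frac1{3\gamma}\le3+2R+\frac{\log k}{100}$. For large $k$ we have $\log\frac1{3\gamma}\ge\frac13\log k$, so
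\begin{equation}\label{eq:step2}
\theta\le\frac3{100}+\frac{9+6R}{\log k}.
\end{equation}

\emph{Step 3: small $\kappa$ requires many deep nodes.} Call a node at a level between $3$ and $k/2$ a \emph{turn} if the last two steps leading to it go in opposite directions. For large $k$, the turns have $\pred$-mass $(\frac12-\frac2k)(\frac12-2\gamma^2)\ge\frac15$.

Let $y$ be a turn with parent $u$ and grandparent $v$. The endpoints of $J_y$ are $z_u$ and $z_v$. If $|r_y-\frac12-\gamma|\le\gamma/2$, then
\[
0<2z_y-z_u-z_v=(2r_y-1)\ell_y\le3\gamma\ell_y .
\]
This number is a multiple of $2^{-\max(d(y),d(u),d(v))}$. Since $\ell_y\le\ell_u\le\ell_v$, one of $y,u,v$ is deep.

The children of a node together have the same mass as the node, so such turns have mass at most $3\theta$. By~\eqref{eq:kappa}, the remaining turns have mass at most $2\kappa/(\gamma^2k)=400\kappa/\log k$. Hence $1/5\le3\theta+400\kappa/\log k$. With~\eqref{eq:step2}, this gives $400\kappa+18R\ge\frac1{10}\log k$ for large $k$. Substituting in~\eqref{eq:step1},
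\[
\cost(T,p)-H+2R\ge\frac{\log k}{8000}-1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kraft}]
Fix $J\ge1$. Divide the array into $N$ segments of length $2^{J+1}$, and let $\pred$ be uniform on their first keys. For $t<2^{J+1}$, shifting $\pred$ to the right by $t$ gives a distribution with entropy $\log N$ and $\eta=t$.

For $1\le j\le J$, the offsets $2^j\le t<2^{j+1}$ form a block of $2^j$ keys in each segment. Let $\beta_j$ be the expected total length spanned by the positions of these $N$ blocks. Then $\sum_j\beta_j\le1$.

The shallowest keys of the $N$ blocks have average depth at least $\frac1N\log N!\ge\log(N/e)$. By Lemma~\ref{lem:block} for Lebesgue measure and Jensen's inequality, the other keys have expected average depth at least $\log(N2^{j-1}/(e\beta_j))$. Averaging the assumed guarantee over these $2^j$ shifts gives
\[
\log N+f(2^{j+1})\ge\log(N/e)+(1-2^{-j})\log(2^{j-1}/\beta_j).
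\]
Rearranging, and using the weighted AM--GM inequality in the last step,
\[
2^{-f(2^{j+1})}\le e\,(2^{1-j}\beta_j)^{1-2^{-j}}\le4e\,2^{-j}\beta_j^{\,1-2^{-j}}\le4e\,2^{-j}(\beta_j+2^{-j}).
\]
Since $f$ is nondecreasing,
\[
\sum_{4\le t<2^{J+2}}2^{-f(t)}\le\sum_{j=1}^J2^{j+1}\,2^{-f(2^{j+1})}\le16e .
\]
This holds for every $J$, so the series converges.
\end{proof}

\end{document}
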